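# A Short Convergence Proof for Graph-structured Stochastic Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphStoIHT is a stochastic gradient method that enforces graph-structured sparsity through approximate head and tail projections. The main theorem of Zhou, Chen and Ying (2019) says that it converges linearly up to a constant error. Existing proofs for methods of this kind depend on a lemma that bounds the part of the error missed by the head projection. We show that one application of Ptolemy's inequality replaces that lemma. The resulting proof is short and self-contained, and it gives a smaller contraction factor and a smaller error term. The published statement needs one correction: in its noise term, the maximum over supports belongs inside the expectation. An example shows that the statement is false otherwise.

## 1. Introduction

Many estimation problems on networks take the form

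$$
\min_{x\in\mathcal M}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where the losses $f_i:\mathbb R^p\to\mathbb R$ are convex and differentiable and $\mathcal M$ is a union of subspaces. A typical example is the set of vectors supported on a small connected subgraph. Exact projection onto such a set can be NP-hard. Hegde et al. (2015; 2016) showed that, for least squares, two approximate projections suffice: a head projection of the gradient and a tail projection of the updated point. Zhou & Chen (2016) treated general losses. Building on the stochastic hard thresholding of Nguyen et al. (2017), Zhou et al. (2019) then introduced GraphStoIHT, which uses a single $f_i$ per iteration.

The analyses of these head-and-tail methods that we know all follow Lemma 10 of Hegde et al. (2015). They split the error $r=x^t-x^*$ along the head subspace $H$ and bound the part outside $H$. To do so, they estimate the projected gradient from below and from above and deduce a lower bound on the part inside $H$. They then separate two cases according to the size of the noise, linearize a square root, and optimize the linearization. This lemma reappears as Lemma III.3 of Zhou & Chen (2016) and Lemma 1 of Zhou et al. (2019), and Fox et al. (2024) import it for variance-reduced methods. Giryes & Needell (2015) use a related lemma for CoSaMP.

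We do not split the error. Instead, we compare the step along the head projection with an ordinary gradient step on a slightly larger subspace. By Ptolemy's inequality, the additional error is at most $\|r\|$ times the sine of the angle between the two directions. The head guarantee bounds this sine in one line. Our contributions are the following.

- We prove the convergence theorem from one elementary inequality about three vectors and the standard estimate for a gradient step. The two-sided gradient estimate, the case analysis, the linearization and the auxiliary step size $\tau$ are no longer needed.
- The bound we obtain implies the published one for every admissible choice of parameters. With exact projections, it relaxes the sufficient condition on the inverse condition number from $\mu\ge 243/250$ to $\mu>15/16$.
- We show that the published noise term has its maximum and expectation in the wrong order. We use the order found in Nguyen et al. (2017).

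**Outline.** Section 2 collects the assumptions and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A contains all proofs, which use no outside result.

## 2. Preliminary

**Notation.** The norm $\|\cdot\|$ is Euclidean and $[n]=\{1,\dots,n\}$. For a subspace $S$, we write $x_S$ for the orthogonal projection of $x$ onto $S$, and $\nabla_Sf(x)$ for $(\nabla f(x))_S$. A support is identified with its coordinate subspace. The Bregman divergence of $f$ is $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The symbol $\mathbb E_i$ denotes the average over $i\in[n]$.

**Definition 1** (Subspace model; Hegde et al., 2016). A model $\mathbb M$ is a family of subspaces of $\mathbb R^p$, not all zero, and $\mathcal M(\mathbb M)$ is their union. The sum of two models is $\mathbb M_1\oplus\mathbb M_2=\{S_1+S_2: S_1\in\mathbb M_1,\ S_2\in\mathbb M_2\}$.

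For graph models, $S_1+S_2$ corresponds to the union of two supports. We fix models $\mathbb M,\mathbb M_{\mathcal H},\mathbb M_{\mathcal T}$, take $\mathcal M=\mathcal M(\mathbb M)$ in (1), and put $\mathbb U=\mathbb M\oplus\mathbb M_{\mathcal T}\oplus\mathbb M_{\mathcal H}$.

**Assumption 1** (Head Projection). There are $c_{\mathcal H}\in(0,1]$ and a map $\mathrm P_{\mathcal H}$ that sends each $x$ to $x_H$ for some $H\in\mathbb M_{\mathcal H}$ satisfying
$$\|x_H\|\ge c_{\mathcal H}\|x_S\|\qquad\text{for all }S\in\mathbb M\oplus\mathbb M_{\mathcal T}.$$

**Assumption 2** (Tail Projection). There are $c_{\mathcal T}\ge1$ and a map $\mathrm P_{\mathcal T}$ that sends each $x$ to $x_T$ for some $T\in\mathbb M_{\mathcal T}$ satisfying
$$\|x-x_T\|\le c_{\mathcal T}\|x-y\|\qquad\text{for all }y\in\mathcal M(\mathbb M).$$

Zhou et al. (2019) state these guarantees for squared norms. Their versions imply ours, because $\sqrt{c_{\mathcal H}}\ge c_{\mathcal H}$ and $\sqrt{c_{\mathcal T}}\le c_{\mathcal T}$. Taking $y=x$ in Assumption 2 shows that $\mathcal M(\mathbb M)\subseteq\mathcal M(\mathbb M_{\mathcal T})$.

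**Assumption 3** (Restricted strong convexity and smoothness, RSC/RSS). There are $\alpha,\beta>0$ such that, whenever $x$ and $y$ lie in a common subspace of $\mathbb U$,
$$B_F(x,y)\ge\frac\alpha2\|x-y\|^2\qquad\text{and}\qquad B_{f_i}(x,y)\le\frac\beta2\|x-y\|^2\quad\text{for all } i\in[n].$$

Averaging over $i$ gives $\mu:=\alpha/\beta\le1$. For a step size $\lambda\in(0,2/\beta)$, define

$$
\rho(\lambda):=\sqrt{\alpha\beta\lambda^2-2\alpha\lambda+1}=\sqrt{1-\mu+\mu(\beta\lambda-1)^2}. \tag{2}
$$

## 3. Algorithm: GraphStoIHT

We study the method with a constant learning rate and uniform sampling, which is the setting of the original theorem.

> **Algorithm 1** GraphStoIHT (Zhou et al., 2019)
>
> **Input:** a learning rate $\eta$ and a point $x^0\in\mathcal M(\mathbb M)$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw $\xi_t$ uniformly from $[n]$, independently of the past.
> 2. Set $b^t=\mathrm P_{\mathcal H}(\nabla f_{\xi_t}(x^t))$.
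> 3. Set $x^{t+1}=\mathrm P_{\mathcal T}(x^t-\eta b^t)$.

Every iterate, including $x^0$, lies in $\mathcal M(\mathbb M_{\mathcal T})$.

## 4. Convergence Analysis of GraphStoIHT

Let $x^*$ be any point of $\mathcal M(\mathbb M)$, for instance a solution of (1). As in Nguyen et al. (2017), we measure the noise at $x^*$ by

$$
\nu:=\mathbb E_i\,\sup_{S\in\mathbb U}\|\nabla_Sf_i(x^*)\|. \tag{3}
$$

Our key lemma involves neither losses nor randomness. In the application, $r$ is the current error, $g$ is a restricted gradient, and $b$ is the output of the head projection.

**Lemma 1.** *Let $r,g\in\mathbb R^p$, and let $b$ be the orthogonal projection of $g$ onto some subspace. Suppose that $\|r\|\|b\|\ge c\,|\langle r,g\rangle|$ for some $c\in[0,1]$. Then, for all $\eta,\lambda>0$,*

$$
\|r-\eta b\|\le\|r-\eta g\|+\sqrt{(1-c^2)\|r\|^2+c^2\|r-\lambda g\|^2}. \tag{4}
$$

The right side of (4) contains only two ordinary gradient steps. In the absence of noise, they contract on average by $\rho(\eta)$ and $\rho(\lambda)$. Choosing $\lambda=1/\beta$ leads to the main result.

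**Theorem 1.** *Suppose Assumptions 1–3 hold and $\eta\in(0,2/\beta)$. Put*
$$
\bar\kappa=(1+c_{\mathcal T})\Big(\rho(\eta)+\sqrt{1-c_{\mathcal H}^2\mu}\Big),\qquad
\bar\sigma=(1+c_{\mathcal T})\Big(\eta+\frac{c_{\mathcal H}}\beta\Big)\nu .
$$
*Then, for every $t\ge0$, Algorithm 1 satisfies*

$$
\mathbb E\|x^{t+1}-x^*\|\le\bar\kappa^{\,t+1}\|x^0-x^*\|+\bar\sigma\sum_{j=0}^t\bar\kappa^{\,j}. \tag{5}
$$

Enlarging the two constants gives the published form.

**Corollary 1** (Theorem 1 of Zhou et al. (2019), with noise level (3)). *Suppose Assumptions 1–3 hold and $\eta,\tau\in(0,2/\beta)$. Let $\alpha_0=c_{\mathcal H}\alpha\tau-\rho(\tau)$ and $\beta_0=(1+c_{\mathcal H})\tau$, and assume $0<\alpha_0<1$. Put*
$$
\kappa=(1+c_{\mathcal T})\Big(\rho(\eta)+\sqrt{1-\alpha_0^2}\Big),\qquad
\sigma_2=\Big(\frac{\beta_0}{\alpha_0}+\frac{\alpha_0\beta_0}{\sqrt{1-\alpha_0^2}}+\eta\Big)\nu .
$$
*Then $\bar\kappa\le\kappa$. If $\kappa<1$, then also $\bar\sigma\le\sigma_2$, and*

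$$
\mathbb E\|x^{t+1}-x^*\|\le\kappa^{t+1}\|x^0-x^*\|+\frac{\sigma_2}{1-\kappa}. \tag{6}
$$

The conditions $0<\alpha_0<1$ and $\kappa<1$ are implicit in the original theorem. Its appendix requires $\alpha_0>0$, divides by $\sqrt{1-\alpha_0^2}$, and sums a geometric series in $\kappa$. The original proof ends with $(1+c_{\mathcal T})\sigma_2$ where the statement has $\sigma_2$. Corollary 1 establishes the smaller constant of the statement.

**The noise term.** In place of $\nu$, Zhou et al. (2019) print
$$\nu_0:=\max_{S\in\mathbb U}\mathbb E_i\|\nabla_Sf_i(x^*)\|.$$
The two quantities agree when $n=1$, and when $\nabla f_i(x^*)=0$ for all $i$. In general they differ. The head subspace depends on the sampled index, so the step $\mathbb E_i\|\nabla_Hf_i(x^*)\|\le\nu_0$ in the original proof is not valid. No other argument can close this gap.

**Proposition 1.** *If $\nu$ is replaced by $\nu_0$, then (6) can fail for every $t$, even for quadratic losses and exact projections.*

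**Graph sparse linear and logistic regression.** Zhou et al. (2019) apply their theorem to these two problems by taking $\eta=1/\beta$, optimizing $\tau$, and letting $c_{\mathcal H}\to1$. For least squares they write $\alpha=1-\delta$ and $\beta=1+\delta$. For the logistic loss they impose the condition on $\mu$ directly. Table 1 shows what Theorem 1 gives in the same regime.

*Table 1. Contraction factors at $\eta=1/\beta$ and $c_{\mathcal H}=1$. The last two columns give sufficient conditions for a factor below one when also $c_{\mathcal T}=1$.*

| Analysis | Contraction factor | Condition on $\mu$ | Condition on $\delta$ |
|---|---|---|---|
| Zhou et al. (2019) | $(1+c_{\mathcal T})(1+2\sqrt\mu)\sqrt{1-\mu}$ | $\mu\ge243/250$ | $\delta\le7/493\approx0.0142$ |
| Theorem 1 | $2(1+c_{\mathcal T})\sqrt{1-\mu}$ | $\mu>15/16$ | $\delta<1/31\approx0.0323$ |

## 5. Conclusion and Future Work

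The linear convergence of GraphStoIHT follows from Ptolemy's inequality and the contraction of an ordinary gradient step. Lemma 1 assumes nothing about how $g$ is produced, so it may also shorten the analysis of variance-reduced methods such as those of Fox et al. (2024). We have not tried to find the best threshold on $\mu$.

## A. Proofs

We begin with the standard estimate for a gradient step. Lemma 1 and Theorem 1 come next, followed by the comparison of constants and the counterexample.

**Lemma 2.** *Suppose Assumption 3 holds. Let $U_1,\dots,U_n\in\mathbb U$ each contain $x$ and $y$. Put $r=x-y$ and $d_i=\nabla_{U_i}f_i(x)-\nabla_{U_i}f_i(y)$. Then, for $\lambda\in(0,2/\beta)$,*
$$\mathbb E_i\|r-\lambda d_i\|^2\le\rho(\lambda)^2\|r\|^2 .$$

*Proof.* Let $z=d_i/\beta$, so that $r,z\in U_i$. Using in turn convexity, the definition of $B_{f_i}$, and RSS, we get
$$
\begin{aligned}
0&\le B_{f_i}(x-z,y)+B_{f_i}(y+z,x)\\
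&=B_{f_i}(x-z,x)+B_{f_i}(y+z,y)+\langle d_i,r-2z\rangle
\le\langle d_i,r\rangle-\|d_i\|^2/\beta .
\end{aligned}
$$
Hence $\|r-\lambda d_i\|^2\le\|r\|^2-\lambda(2-\beta\lambda)\langle d_i,r\rangle$. Since $r$ lies in every $U_i$, RSC gives
$$\mathbb E_i\langle d_i,r\rangle=\langle\nabla F(x)-\nabla F(y),r\rangle=B_F(x,y)+B_F(y,x)\ge\alpha\|r\|^2 .$$
Averaging the previous inequality over $i$ proves the claim. ∎

**Remark 1.** Lemma 2 is not new. Its first display is co-coercivity (Nesterov, 2004, Theorem 2.1.5). The estimate is due to Nguyen et al. (2017) and appears as Lemma 4 of Zhou et al. (2019). We have written it so that the subspace may depend on $i$.

**Proof of Lemma 1.** We use Ptolemy's inequality
$$\|u-w\|\|v\|\le\|u-v\|\|w\|+\|v-w\|\|u\|.$$
It is immediate if one of the vectors is zero. Otherwise it is the triangle inequality for their images under the inversion $u\mapsto u'=u/\|u\|^2$, because $\|u'-v'\|=\|u-v\|/(\|u\|\|v\|)$.

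If $g=0$, then $b=0$ and (4) is clear. Otherwise, take $(u,v,w)=(r,\eta g,\eta b)$, divide by $\eta\|g\|$, and use $\|b\|\le\|g\|$:
$$\|r-\eta b\|\le\|r-\eta g\|+\frac{\|r\|\,\|g-b\|}{\|g\|}.$$
Since $\|g-b\|^2=\|g\|^2-\|b\|^2$, the square of the last term is
$$
\|r\|^2-\frac{\|r\|^2\|b\|^2}{\|g\|^2}
\le\|r\|^2-c^2\frac{\langle r,g\rangle^2}{\|g\|^2}
=(1-c^2)\|r\|^2+c^2\min_{\lambda\in\mathbb R}\|r-\lambda g\|^2 .
$$
This proves (4). ∎

**Remark 2.** Ptolemy's inequality and its proof by inversion are classical; see Schoenberg (1952) for the inequality in inner product spaces. We know of no earlier use of it for head projections. The tail estimate (7) below is the usual one (Hegde et al., 2015).

**Proof of Theorem 1.** Condition on $\xi_0,\dots,\xi_{t-1}$, and write $i=\xi_t$, $r=x^t-x^*$ and $c=c_{\mathcal H}$. With $a=x^t-\eta b^t$, Assumption 2 gives

$$
\|x^{t+1}-x^*\|\le\|x^{t+1}-a\|+\|a-x^*\|\le(1+c_{\mathcal T})\|r-\eta b^t\|. \tag{7}
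$$

Choose $\Omega\in\mathbb M\oplus\mathbb M_{\mathcal T}$ containing $x^*$ and $x^t$. Let $H_i$ be the subspace that the head projection selects for $\nabla f_i(x^t)$, and set
$$U_i=\Omega+H_i\in\mathbb U,\qquad g_i=\nabla_{U_i}f_i(x^t),\qquad e_i=\nabla_{U_i}f_i(x^*),\qquad d_i=g_i-e_i .$$
Since $H_i\subseteq U_i$, the vector $b^t$ is the projection of $g_i$ onto $H_i$. Since $r\in\Omega\subseteq U_i$, Assumption 1 gives
$$c\,|\langle r,g_i\rangle|=c\,|\langle r,\nabla_\Omega f_i(x^t)\rangle|\le\|r\|\|b^t\| .$$
So Lemma 1 applies. Take $\lambda=1/\beta$. The right side of (4) is then $(\eta+c/\beta)$-Lipschitz in $g$, by the triangle inequality. Replacing $g_i$ by $d_i$ therefore gives
$$
\|r-\eta b^t\|\le\|r-\eta d_i\|+\sqrt{(1-c^2)\|r\|^2+c^2\|r-d_i/\beta\|^2}+\Big(\eta+\frac c\beta\Big)\|e_i\| .
$$
Average over $i$, using $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$, Lemma 2, the value $\rho(1/\beta)^2=1-\mu$, and $\mathbb E_i\|e_i\|\le\nu$:
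$$
\mathbb E_i\|r-\eta b^t\|\le\Big(\rho(\eta)+\sqrt{1-c^2\mu}\Big)\|r\|+\Big(\eta+\frac c\beta\Big)\nu .
$$
Together with (7), this yields $\mathbb E\|x^{t+1}-x^*\|\le\bar\kappa\,\mathbb E\|x^t-x^*\|+\bar\sigma$. Induction on $t$ gives (5). ∎

**Proof of Corollary 1.** For $\lambda\in(0,2/\beta)$ we have $(\beta\lambda-1)^2\le1$, so (2) gives $\rho(\lambda)\ge|\beta\lambda-1|$. Thus

$$
\beta\lambda\le1+\rho(\lambda). \tag{8}
$$

Taking $\lambda=\tau$, we get $\alpha_0=c_{\mathcal H}\mu\beta\tau-\rho(\tau)\le c_{\mathcal H}\mu\le c_{\mathcal H}\sqrt\mu$. Hence $\bar\kappa\le\kappa$.

Let $s=\sqrt{1-\alpha_0^2}$ and $K=\beta_0/\alpha_0+\alpha_0\beta_0/s$. Since $s+\alpha_0^2\ge1$, $\beta_0\ge2c_{\mathcal H}\tau$ and $\alpha_0\le c_{\mathcal H}\beta\tau$, we have
$$K\ge sK=\frac{\beta_0}{\alpha_0}(s+\alpha_0^2)\ge\frac2\beta .$$
Taking $\lambda=\eta$ in (8) now gives
$$\eta+\frac{c_{\mathcal H}}\beta\le\frac{\rho(\eta)+2}\beta\le(\rho(\eta)+s)K .$$
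Hence $\bar\sigma\le\kappa K\nu$, which is at most $\sigma_2$ when $\kappa<1$. Inequality (6) follows from (5). ∎

**Proof of Proposition 1.** Let $p=100$. Let $\mathbb M=\mathbb M_{\mathcal T}$ consist of the coordinate axes, and let $\mathbb M_{\mathcal H}=\mathbb M\oplus\mathbb M$. Use exact projections, so that $c_{\mathcal H}=c_{\mathcal T}=1$. Let $z_1,\dots,z_{200}$ be the standard basis vectors and their negatives, and put $f_i(x)=\frac12\|x-z_i\|^2$. Then $F(x)=\frac12\|x\|^2+\frac12$, the minimizer is $x^*=0$, and $\alpha=\beta=1$.

Take $x^0=0$ and $\eta=1$. If $x^t$ lies on an axis, the gradient $x^t-z_{\xi_t}$ has at most two nonzero entries, so the head projection leaves it unchanged. By induction, $x^{t+1}=z_{\xi_t}$. The left side of (6) therefore equals $1$ for every $t$.

Now take $\tau=49/50$. Then $\alpha_0=24/25$, $\beta_0=49/25$ and $\kappa=14/25$. The coefficient of the noise level in $\sigma_2$ is $49/24+168/25+1<10$. A subspace $S\in\mathbb U$ has at most four coordinates, and $\mathbb E_i\|(z_i)_S\|=\dim(S)/100$, so $\nu_0=1/25$. With $\nu_0$ in place of $\nu$, the right side of (6) is less than
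$$10\cdot\frac1{25}\cdot\frac{25}{11}=\frac{10}{11}<1 .$$
So (6) fails for every $t$. ∎
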